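# Multiplicative Noise Removal at Arbitrary Dynamic Range: A Convex Nonlocal Model and Its Exponentially Reweighted Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives recovery guarantees for nonlocal low-rank removal of multiplicative noise that hold at any dynamic range and for data-dependent patch groups. The noise is independent Gamma noise with a known number of looks $L\ge1$. The image has $N$ pixels, and a group consists of at least $m$ possibly overlapping patches of $m$ pixels each. We replace the logarithmic transformation by the imaginary powers of the intensity and obtain a convex model. Our algorithm for this model may redo block matching at every step, by any rule, and with high probability it stops after at most $N$ updates. On each group matched in the last step, the mean squared error of the log-intensity is then $O(r\,m^{-1/2}\log^{9/2}N)$, where $r$ is the nonnegative rank of the clean patch matrix. Neither the algorithm nor its complexity bound involves $r$. The error bound also holds with a smaller surrogate in place of $r$. For this surrogate, fixed $L$ and disjoint patches, it is minimax optimal up to logarithmic factors. When block matching is applied to the residuals, the algorithm runs in polynomial time and has error $O(r\,m^{-1/4}\log^4N)$ on all groups simultaneously, including groups that it never finds. For ordinary rank $r$ we obtain slower rates, with exponents of order $1/r$, again at any dynamic range.

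## 1. Introduction

We study the removal of multiplicative noise from images whose patches form low-rank matrices. Our method has two parts, a convex model and an iterative algorithm, and our analysis bounds the distance from the computed image to the clean one.

Multiplicative noise, or speckle, affects radar, ultrasound and other coherent images. Its size is proportional to the local intensity, so the natural measure of accuracy is relative error. The *dynamic range* of a scene, which is the ratio of its largest to its smallest intensity, can span many orders of magnitude.

Total variation models for this problem work with the intensity [2], its logarithm [3] or one of its roots [4]. Patch-based methods such as SAR-BM3D [5] process similar patches jointly, and nonlocal low-rank methods [6] shrink the singular values of the matrices that these patches form. Liu, Lu, Shen, Xu and Xu [1] introduced a nonlocal low-rank model for the logarithm of a speckled image. They proved that their proximal alternating reweighted minimization (PARM) algorithm converges to a critical point.

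Their result leaves three questions open. First, it does not say whether the critical point is close to the clean image. Second, it requires fixed patch groups, whereas the practical version of PARM redoes block matching at every step. Third, the low-rank prior is imposed after a nonlinear transformation, which need not preserve it.

Known error bounds do not settle these questions. Wang et al. [7] obtain oracle bounds for reweighted singular value shrinkage under additive noise, with data-dependent grouping outside their guarantees. The inpainting guarantee of Cai et al. [8] also takes the groups as given. Bounds for exponential-family matrix estimation [9] and for speckle regression [10] assume that the signal lies in a fixed range, and the Poisson bounds in [11] concern absolute error.

Rescaling rows and columns [12] treats many forms of heteroskedastic noise, but it does not reduce our problem to a bounded range. For example, the rank-two matrix $U_{ij}=K^i+K^j$ has cross-ratio $U_{1m}U_{m1}/(U_{11}U_{mm})\ge K^{m-1}/4$, and rescaling does not change cross-ratios. Maximum likelihood is insensitive to scale, but it leads to Itakura–Saito nonnegative matrix factorization [13], and nonnegative factorization is NP-hard [14].

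We avoid factorization. We ask only that the restored image, once speckled again, agree with the data in spectral norm under a family of transformations $v\mapsto v^{\mathrm i\omega}$. This is a convex requirement, and every solution turns out to be accurate on the low-rank groups.

Our contributions are as follows. They assume independent Gamma noise with known $L\ge1$, and groups of at least $m$ patches of $m$ pixels.

- We introduce a convex model and a scale-invariant surrogate $\tau$ of the rank function. The surrogate never exceeds the nonnegative rank. We also show that the logarithm can destroy low rank, even at bounded dynamic range.

- We give an exponentially reweighted algorithm. With high probability it stops after at most $N$ updates, however the groups are rematched along the way.

- We prove that, with high probability, the mean squared error of the log-intensity on a group obeys the bounds in Table 1. No condition is placed on dynamic range, incoherence or singular value gaps. The nonnegative rank may grow like a power of $m$ while the running time stays polynomial.

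- We prove that the rate $\tau/\sqrt m$ is minimax optimal up to logarithmic factors, for fixed $L$ and a group of disjoint patches.

**Table 1.** Error bounds of Theorem 4.8, up to absolute constants.

| Clean patch matrix | Groups matched in the last step, any rule | All groups, residual matching |
|---|---|---|
| $\tau\le r$, e.g. nonnegative rank $\le r$ | $r\,m^{-1/2}\log^{9/2}N$ | $r\,m^{-1/4}\log^4N$ |
| rank $\le r$ | $r^2m^{-1/(r+2)}\log^4N$ | $r^2m^{-1/(2r+4)}\log^4N$ |

We know of no earlier estimator whose running time and relative error bound are both polynomial in the nonnegative rank at arbitrary dynamic range, even for one given matrix with independent noise.

Section 2 develops the model and Section 3 the algorithm. Section 4 contains the convergence and error analysis. Section 5 proves the lower bound, and Section 6 draws conclusions.

## 2. Convex Nonlocal Model for Multiplicative Noise Removal

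We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\circ$ for the entrywise product. Inequalities, logarithms and powers of vectors and matrices are entrywise. The nonnegative rank $\operatorname{rank}_+U$ is the least number of nonnegative rank-one matrices with sum $U$. The letter $C$ denotes an absolute constant that may change from line to line.

The image lies on a rectangular grid with $N$ pixels. We observe
$$v_p=u_p\eta_p,\qquad p=1,\dots,N,$$
where the intensities $u_p>0$ are arbitrary. The $\eta_p$ are independent copies of a Gamma variable $\eta$ with mean one and known shape $L\ge1$. We wish to estimate $x=\log u$.

We use the function
$$\varphi(t)=e^t-t-1\ \ge\ \frac{t^2}{2+|t|}.\tag{2.1}$$
For $t\ge0$ the inequality follows from Taylor's formula. For $t=-y<0$ it is the elementary inequality $e^{-y}\ge(2-y)/(2+y)$. Chernoff's bound gives $\mathbb P(\pm\log\eta\ge t)\le e^{-L\varphi(\pm t)}$ for $t\ge0$. Since $\varphi(\pm t)\ge t-1$,
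$$\mathbb P(|\log\eta|\ge t)\le2e^{1-t},\qquad \mathbb E|\log\eta|\le3.\tag{2.2}$$

A patch is a square of $m\ge4$ pixels inside the image, and $R_t\xi\in\mathbb C^m$ is the patch of $\xi\in\mathbb C^N$ with corner $t$. We assume that there are at least $m$ patch positions. A *group* is any set $G$ of $n\ge m$ distinct positions, and its patch matrix is
$$R_G(\xi)=[R_t\xi]_{t\in G}\in\mathbb C^{m\times n}.$$
Patches may overlap. We denote the family of all groups by $\mathcal A$ and put
$$|\xi|_G=\frac{\|R_G(\xi)\|}{\sqrt{mn}},\qquad \operatorname{err}_G(\hat x)=\frac{\|R_G(\hat x-x)\|_F^2}{mn}.$$
A pixel occurs at most once in each row of a patch matrix. Bounding the spectral norm by the Frobenius norm therefore gives
$$|\xi|_G\le\|\xi\|_\infty,\qquad |\xi|_G\le\|\xi\|_2/\sqrt m.\tag{2.3}$$

We build the model in three steps. First, we place the prior on the intensity matrix $R_G(u)$. Mean intensities of independent scatterers add, so mixtures of a few patterns have small nonnegative rank in this domain. The next result shows that a low-rank estimate in the logarithmic domain cannot always recover such a matrix.

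**Proposition 2.1.** Let $\kappa>1$, let $q\ge16$ be a power of $4$, and let $m=q^3$. There is an $m\times m$ matrix $U$ with entries in $[1,\kappa]$ and $\operatorname{rank}_+U\le3m^{1/3}$ such that
$$m^{-2}\|Y-\log U\|_F^2\ge c_\kappa^2/4\qquad\text{whenever }\operatorname{rank}Y\le m/2.$$
Here $c_\kappa>0$ depends only on $\kappa$, and $c_\kappa\ge\frac18\log(\kappa/8)$.

*Proof.* Let $H$ be a $q\times q$ Hadamard matrix and let $K=(\kappa-1)/3$. Index rows and columns by triples in $\{1,\dots,q\}^3$, and set
$$U_{ij}=\sum_{l=1}^3\Big(\frac13+K\,\frac{1+H_{i_lj_l}}2\Big).$$
Each summand has nonnegative rank at most $q$.

Expand $\log U_{ij}$ as a multilinear polynomial in the three signs $H_{i_lj_l}$. The coefficient of their product is
$$c_\kappa=\tfrac18\big[\log(1+3K)-3\log(1+2K)+3\log(1+K)\big].$$
It is positive because the third derivative of the logarithm is positive. It is at least $\frac18\log(\kappa/8)$ because $1+2K\le2(1+K)$.

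The projection $\Pi=(I-\mathbf 1\mathbf 1^\top/q)^{\otimes3}$ annihilates all other terms, so $\Pi\log U=c_\kappa\Pi H^{\otimes3}$. This matrix has $(q-1)^3\ge3m/4$ singular values equal to $c_\kappa\sqrt m$. Since $\operatorname{rank}\Pi Y\le m/2$, the Eckart–Young theorem gives $\|\Pi(Y-\log U)\|_F^2\ge c_\kappa^2m^2/4$. ∎

Second, we define a surrogate of the rank function that measures each component relative to the matrix itself.

**Definition 2.2 (Relative nuclear norm).** For a positive $m\times n$ matrix $U$, let
$$\tau(U)=\inf\Big\{\sum_l\frac{\|M_l\|_*}{\sqrt{mn}}:\ U=\sum_lS_l\circ M_l,\ \ M_l\ge0,\ \ 0\le S_l\le U,\ \ \operatorname{rank}S_l=1\Big\},$$
where the sums are finite.

Restricting the $M_l$ to constant matrices gives the self-scaled bound on nonnegative rank of Fawzi and Parrilo [15].

**Lemma 2.3.** The function $\tau$ is subadditive and is invariant under positive scalings of rows and columns. If $U$ has dynamic range $\kappa$, then
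$$1\le\tau(U)\le\min\big\{\operatorname{rank}_+U,\ \kappa\sqrt{\operatorname{rank}U}\big\}.$$

*Proof.* Decompositions can be concatenated, and scalings can be absorbed into the $S_l$. Every admissible decomposition has $\sum_lM_l\ge1$ entrywise, so $\sum_l\|M_l\|_*\ge\sqrt{mn}$. For the first upper bound take $M_l=\mathbf 1\mathbf 1^\top$. For the second take one term with $S=(\min_{ij}U_{ij})\mathbf 1\mathbf 1^\top$, and use $\|M\|_*\le\sqrt{\operatorname{rank}M}\,\|M\|_F$. ∎

The surrogate appears only in the analysis and is never computed.

Third, we choose the transformations. For $\omega\in\mathbb R$ let
$$T_\omega(v)=\int_0^{\log v}e^{\mathrm i\omega t}\,dt .$$
Thus $T_0=\log$, and for $\omega\ne0$ we get $T_\omega(v)=(v^{\mathrm i\omega}-1)/(\mathrm i\omega)$, the Box–Cox transformation [16] with an imaginary exponent. The noise enters through its Mellin transform, a standard tool in speckle statistics [17]:
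$$c(\omega)=\mathbb E\,\eta^{\mathrm i\omega}=L^{-\mathrm i\omega}\,\Gamma(L+\mathrm i\omega)/\Gamma(L).$$
At log-intensity $y$, the expected transformed observation is $\psi_\omega(y)=\mathbb E\,T_\omega(e^y\eta)$. It equals $(c(\omega)e^{\mathrm i\omega y}-1)/(\mathrm i\omega)$ for $\omega\neq0$ and $y+\mathbb E\log\eta$ for $\omega=0$. In both cases
$$\psi_\omega'(y)=c(\omega)e^{\mathrm i\omega y},\qquad|\psi_\omega'|\le1.\tag{2.4}$$

Fix the parameters
$$B=\lceil6\log N\rceil\ge9,\qquad d=9B,\qquad\gamma=\sqrt{8d},\qquad\Lambda=B+\big\lceil\max_p|\log v_p|\big\rceil.$$
The unknown of the model is a family $\nu=(\nu_p)$, where $\nu_p$ is a probability distribution on the grid
$$\mathcal Y_p=\{\log v_p+l/N:\ l\in\mathbb Z,\ |l|\le BN\}.$$
Let $\mathcal P$ be the set of these families. The restored log-image and the residuals are
$$\hat x(\nu)_p=\int y\,d\nu_p(y),\qquad\zeta_\omega(\nu)_p=T_\omega(v_p)-\int\psi_\omega\,d\nu_p .$$
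The function $T_\omega(v)$ is $1$-Lipschitz in $\log v$. Hence, whenever each $\nu_p$ is supported within distance $B$ of $\log v_p$, (2.2) gives
$$\|\zeta_\omega(\nu)\|_\infty\le B+3\le2B.\tag{2.5}$$

We use the frequencies $\Omega=\{l/(N\Lambda):l\in\mathbb Z,\ |l|\le N^2\Lambda\}$. Take a centered Cauchy variable of scale $\gamma$ and round it to the nearest point of $\Omega$. Let $\mu$ be the average of the resulting law and the point mass at $0$.

For a nonempty family $\mathcal G$ of groups, the *convex nonlocal model* is
$$\min_{\nu\in\mathcal P}\ \Phi_{\mathcal G}(\nu),\qquad\Phi_{\mathcal G}(\nu)=\sum_{\omega\in\Omega}\mu_\omega\max_{G\in\mathcal G}|\zeta_\omega(\nu)|_G.\tag{2.6}$$
It is convex because the residuals are affine in $\nu$. We write $\Phi_G$ when $\mathcal G=\{G\}$. Like the matrix Dantzig selector [18], the model controls spectral norms of residuals, but it contains no rank penalty.

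## 3. Exponentially Reweighted Algorithm

We will only need to bring the objective in (2.6) down to twice the noise level
$$\lambda=C_0B^2/\sqrt m,$$
where $C_0\ge1$ is the absolute constant fixed in Proposition 4.2.

The family $\mathcal G$ may change at every step. A *matching rule* is any procedure that returns a nonempty family of groups. It may use the data, all iterates so far and extra randomness. Block matching on the current image $e^{\hat x(\nu)}$, as in the practical version of PARM, is one example. A rule may also retain its earlier groups.

### 3.1. The reweighting step

Given $\nu$ and $\mathcal G$, choose for each $\omega$ a group $G_\omega$ attaining the maximum in (2.6). Let $a_\omega,b_\omega$ be leading unit singular vectors of $R_{G_\omega}(\zeta_\omega(\nu))$. Define $w_\omega\in\mathbb C^N$ by
$$\sum_pw_{\omega,p}\,\xi_p=\frac{a_\omega^*R_{G_\omega}(\xi)\,b_\omega}{\sqrt{m|G_\omega|}}\qquad\text{for all }\xi\in\mathbb C^N,\tag{3.1}$$
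and set
$$g_p(y)=\sum_{\omega\in\Omega}\mu_\omega\operatorname{Re}\big(w_{\omega,p}\psi_\omega(y)\big).\tag{3.2}$$
Then $-g$ is a subgradient of $\Phi_{\mathcal G}$ at $\nu$. We use it in a multiplicative weights update [19].

> **Algorithm 1.** Exponentially reweighted algorithm for model (2.6)
>
> 1. Let each $\nu_p$ be uniform on $\mathcal Y_p$, and set $s=\lambda m/B^2$.
> 2. Obtain $\mathcal G$ from the matching rule.
> 3. If $\Phi_{\mathcal G}(\nu)\le2\lambda$, stop and return $\hat x=\hat x(\nu)$ and $\hat u=e^{\hat x}$.
> 4. Compute $g$ by (3.2). Multiply each $\nu_p(y)$ by $e^{sg_p(y)}$, normalize $\nu_p$, and go to step 2.

### 3.2. Block matching on residuals

One matching rule controls all groups at once. For $\xi\in\mathbb C^N$ and a position $t$, let $G_t(\xi)$ consist of $m$ positions $t'$ with the largest values of $|\langle R_t\xi,R_{t'}\xi\rangle|$. *Residual matching* returns the groups $G_t(\zeta_\omega(\nu))$ for all $t$ and all $\omega\in\Omega$. Selecting the largest entries of a column of a Gram matrix is a known device in sparse principal component analysis [20].

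**Lemma 3.1.** For every $\xi\in\mathbb C^N$ and every group $G$,
$$|\xi|_G^2\le\|\xi\|_\infty\max_t|\xi|_{G_t(\xi)}.$$

*Proof.* The norm of a Hermitian matrix is at most its largest absolute row sum. Since $n\ge m$, there is therefore a position $t\in G$ such that, with $G_t=G_t(\xi)$,
$$\|R_G(\xi)\|^2\le\sum_{t'\in G}|\langle R_t\xi,R_{t'}\xi\rangle|\le\frac nm\sum_{t'\in G_t}|\langle R_t\xi,R_{t'}\xi\rangle|.$$
The last sum is at most $\sqrt m\,\|R_{G_t}(\xi)\|\,\|R_t\xi\|_2\le m^2|\xi|_{G_t}\|\xi\|_\infty$. Divide by $mn$. ∎

**Remark 3.2 (Cost).** We work in exact arithmetic, allowing evaluations of $\exp$, $\log$ and $\psi_\omega$, and singular value decompositions. Apart from the matching rule, one iteration uses a number of operations polynomial in $N$, $\Lambda$ and $|\mathcal G|$. Residual matching has polynomial cost and returns at most $N|\Omega|$ groups. The number $\Lambda$ is at most of the order of $\log N$ plus the number of fixed-point digits per pixel, so these costs are polynomial in the size of the input.

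## 4. Convergence and Error Analysis

Let $\nu^*$ be the family of point masses at the true values $x_p$. The analysis rests on three conditions.

- **(H1) Feasibility condition:** $\max_p|\log\eta_p|\le B$ and $\Phi_{\mathcal A}(\nu^*)\le\lambda/2$.
- **(H2) Sufficient descent condition:** each update decreases a nonnegative potential by a fixed amount, and the potential does not depend on the groups.
- **(H3) Error bound condition:** if $R_G(u)$ has low rank and $\Phi_G(\nu)$ is small, then $\operatorname{err}_G(\hat x(\nu))$ is small.

We show that (H1) holds with high probability, and that it implies quantitative forms of (H2) and (H3) deterministically.

### 4.1. Feasibility condition

Because the groups depend on the data, we need a noise bound that is uniform over all of them. The bound below is related to restricted isometry estimates for random convolutions [21], and we prove it directly.

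We use the following form of Talagrand's inequality [22, Theorem 6.10]. If $\xi$ has independent entries in $[-1,1]$, and $F$ is convex and $K$-Lipschitz in the Euclidean norm, then for $t>0$,
$$\mathbb P\big(F(\xi)>\mathbb EF(\xi)+t\big)\le e^{-t^2/(8K^2)}.\tag{4.1}$$

**Lemma 4.1.** Let $\xi\in\mathbb R^N$ have independent centered entries in $[-1,1]$. With probability at least $1-N^{-5}$,
$$\max_{G\in\mathcal A}|\xi|_G\le C\,m^{-1/2}\log N.$$

*Proof.* A group of size $n$ is a union of $\lceil n/m\rceil\le2n/m$ groups $G_l$ of size $m$, and $\|R_G(\xi)\|^2\le\sum_l\|R_{G_l}(\xi)\|^2$. It therefore suffices to prove $\|R_G(\xi)\|\le C\sqrt m\log N$ for $|G|=m$.

Put $q=\sqrt m$ and extend $\xi$ by zero to $\mathbb Z^2$. Write each position as $t=t_0+t'$, with $t_0\in q\mathbb Z^2$ and $t'\in\{0,\dots,q-1\}^2$. The patch at $t$ lies in the window $t_0+Q$, where $Q=\{0,\dots,2q-1\}^2$. On this window, take the unitary Fourier expansion
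$$\xi_{t_0+y}=\frac1{2q}\sum_{f\in Q}\hat\xi_{t_0}(f)\chi_f(y),\qquad\chi_f(y)=e^{\pi\mathrm if\cdot y/q}.$$
For $z\in\mathbb C^Q$ define
$$(A_z\xi)(t)=\sum_fz_f\,\hat\xi_{t_0}(f)\chi_f(t'),\qquad F_z(\xi)=\max_{|G|=m}\Big(\sum_{t\in G}|(A_z\xi)(t)|^2\Big)^{1/2}.$$
If $a\in\mathbb R^m$ is a unit vector, then $a^\top R_t\xi=(A_z\xi)(t)$ for the unit vector $z_f=(2q)^{-1}\sum_ya_y\chi_f(y)$. So we must bound $F_z(\xi)$ for all unit $z$.

Each pixel lies in four windows, so Parseval's identity gives $\|A_z\xi\|_2\le4\sqrt m\,\|z\|_\infty\|\xi\|_2$. Thus $F_z$ is convex and $4\sqrt m\|z\|_\infty$-Lipschitz in $\xi$. Also, $(A_z\xi)(t)$ is a linear form in $\xi$ whose coefficient vector has norm at most $\|z\|_2$. Hoeffding's inequality and a union bound over $t$ give $\mathbb EF_z\le C\sqrt{m\log N}\,\|z\|_2$.

For $1\le k\le4m$, let $\mathcal Z_k$ be the set of vectors with at most $k$ nonzero entries, each belonging to $k^{-1/2}\{\pm1,\pm\mathrm i\}$. Then $|\mathcal Z_k|\le(16m+1)^k\le N^{4k}$. For $z\in\mathcal Z_k$, inequality (4.1) with $K=4\sqrt{m/k}$ shows that
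$$F_z(\xi)\le C\sqrt{m\log N}\tag{4.2}$$
except with probability $N^{-10k}$. Hence (4.2) holds for all $k$ and all $z\in\mathcal Z_k$ with probability at least $1-N^{-5}$.

Now let $z$ be any unit vector, and let $z_1^*\ge z_2^*\ge\cdots$ be the moduli of its entries. Split $z$ into blocks, where block $l\ge0$ holds the entries ranked $2^l,\dots,2^{l+1}-1$. Put $\epsilon_l=2^{l/2}z^*_{2^l}$. Separating real and imaginary parts shows that block $l$ lies in $2\epsilon_l\operatorname{conv}\mathcal Z_{2^l}$. Monotonicity gives $\sum_l\epsilon_l^2\le2$, and therefore $\sum_l\epsilon_l\le C\sqrt{\log m}$. Since $F_z$ is a seminorm in $z$, (4.2) yields $F_z(\xi)\le C\sqrt m\log N$. ∎

**Proposition 4.2 (Feasibility condition).** There is an absolute constant $C_0\ge1$ such that, for every positive image $u$, (H1) holds with probability at least $1-CN^{-3}$.

*Proof.* By (2.2), the event $\max_p|\log\eta_p|\le B$ has probability at least $1-6N^{-5}$. We condition on it, which keeps the $\eta_p$ independent. We have
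$$\zeta_\omega(\nu^*)_p=u_p^{\mathrm i\omega}\big(T_\omega(\eta_p)-\mathbb E\,T_\omega(\eta)\big),\qquad|T_\omega(\eta)|\le|\log\eta|.$$
The intensity enters only through a factor of modulus one. Conditioning changes the mean of $T_\omega(\eta_p)$ by at most
$$2\,\mathbb E\big[|\log\eta|;\,|\log\eta|>B\big]\le4(B+1)e^{1-B}\le1/N.$$
So, up to an entrywise error $1/N$, the vector $\zeta_\omega(\nu^*)$ has independent centered entries of modulus at most $2B$.

Put $Z(\omega)=\max_{G\in\mathcal A}|\zeta_\omega(\nu^*)|_G$ and apply Lemma 4.1 to real and imaginary parts. For each fixed $\omega$ we obtain $Z(\omega)\le C_1B^2/\sqrt m$, with $C_1$ absolute, except with probability $2N^{-5}$. By (2.3) and (2.5), we always have $Z(\omega)\le2B$.

The measure $\mu$ depends on the data only through $\Lambda$. Under the conditioning, $\Lambda$ lies in a deterministic set of $2B+1$ integers. For each of these values, Markov's inequality shows that the exceptional frequencies have $\mu$-measure at most $1/N$, except with probability $2N^{-4}$. Thus, outside an event of probability $CN^{-3}$,
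$$\Phi_{\mathcal A}(\nu^*)\le C_1B^2/\sqrt m+2B/N.$$
Take $C_0=2C_1+2$. ∎

### 4.2. Sufficient descent condition

The objective changes whenever the groups do, so we measure progress by the mass that $\nu$ assigns to the clean image. Let $y_p^\circ$ be a point of $\mathcal Y_p$ nearest to $x_p$, and put
$$\Psi(\nu)=-\sum_p\log\nu_p(y_p^\circ)\ge0.$$

**Proposition 4.3 (Sufficient descent condition).** Assume (H1). For every matching rule, each update in Algorithm 1 decreases $\Psi$ by at least $B^2/2$. The algorithm stops after at most $2N/B\le N$ updates.

*Proof.* Let $\nu^\circ$ consist of the point masses at the $y_p^\circ$. By (H1), $|y_p^\circ-x_p|\le1/N$. Then (2.3) and (2.4) give $\Phi_{\mathcal A}(\nu^\circ)\le\lambda/2+1/N\le\lambda$.

Consider an update from $\nu$ to $\nu^+$. By (3.1), the affine function
$$\nu'\mapsto\sum_\omega\mu_\omega\operatorname{Re}\sum_pw_{\omega,p}\,\zeta_\omega(\nu')_p$$
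equals $\Phi_{\mathcal G}(\nu)>2\lambda$ at $\nu$, and is at most $\Phi_{\mathcal A}(\nu^\circ)\le\lambda$ at $\nu^\circ$. Subtracting the two values gives
$$\sum_p\Big(g_p(y_p^\circ)-\int g_p\,d\nu_p\Big)>\lambda.$$

By (2.4), $g_p$ is Lipschitz with constant $\ell_p=\sum_\omega\mu_\omega|w_{\omega,p}|$. By (3.1) and (2.3), $\|w_\omega\|_2\le m^{-1/2}$, so $\sum_p\ell_p^2\le1/m$. The oscillation of $g_p$ on $\mathcal Y_p$ is at most $2B\ell_p$. Hoeffding's lemma now gives
$$\Psi(\nu^+)-\Psi(\nu)=\sum_p\Big(\log\int e^{sg_p}d\nu_p-sg_p(y_p^\circ)\Big)\le-s\lambda+\frac{s^2B^2}{2m}=-\frac{C_0^2B^2}2.$$
Initially $\Psi=N\log(2BN+1)\le NB$, which proves the bound on the number of updates. ∎

### 4.3. Error bound condition

In this subsection we assume (H1) and fix $\nu\in\mathcal P$ and a group $G$. Put $U=R_G(u)$, $X=\log U$ and
$$\delta=\Phi_G(\nu)+\Phi_G(\nu^*)+B^2/N.\tag{4.3}$$
Let $\nu_{ij}$ be the distribution attached to the pixel in entry $(i,j)$. Every $y$ in its support satisfies $|y-X_{ij}|\le2B$. By Jensen's inequality,
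$$\operatorname{err}_G(\hat x(\nu))\le\frac1{mn}\sum_{i,j}\int(y-X_{ij})^2\,d\nu_{ij}(y)\le4B^2.\tag{4.4}$$
For an array $F=(F_{ij})$ of test functions, define
$$\langle F\rangle=\frac1{mn}\sum_{i,j}\int\big(F_{ij}(y)-F_{ij}(X_{ij})\big)\,d\nu_{ij}(y).$$

The ideal test function is $F_{ij}(y)=U_{ij}e^{-y}+y$, for which $F_{ij}(y)-F_{ij}(X_{ij})=\varphi(X_{ij}-y)$. We will split $U$ into components and truncate each one separately, using powers of
$$\sigma(\theta)=\frac\theta{1+\theta}.$$
The next lemma shows that the model controls these truncated components. The reason is that an imaginary power of a positive rank-one matrix has rank one and entries of modulus one, whatever its dynamic range.

**Lemma 4.4.** The following assertions hold.

(a) If $F_{ij}(y)=y$, then $|\langle F\rangle|\le2\delta$.

(b) Let $M$ be a real $m\times n$ matrix, let $S=ab^\top$ with $a,b\ge0$, and let $1\le k\le d$. If $F_{ij}(y)=M_{ij}\,\sigma(S_{ij}e^{-y})^k$, then
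$$|\langle F\rangle|\le C\sqrt B\,\delta\,\frac{\|M\|_*}{\sqrt{mn}}.$$

*Proof.* For real $\omega$ put $D(\omega)=\zeta_\omega(\nu^*)-\zeta_\omega(\nu)$. By (2.4) and (4.3),
$$D(\omega)_p=c(\omega)\int\!\!\int_{x_p}^ye^{\mathrm i\omega t}\,dt\,d\nu_p(y),\qquad\sum_{\omega\in\Omega}\mu_\omega|D(\omega)|_G\le\delta.$$
In case (a), $\langle F\rangle$ is the average entry of $R_G(D(0))$. Its modulus is at most $|D(0)|_G$, which is at most $2\delta$ because $\mu_0\ge1/2$.

For (b), we first remove the rounding of frequencies. Under (H1) we have $|x_p|,|y|\le\Lambda$ and $|y-x_p|\le2B$ for $y\in\mathcal Y_p$. Also $|c|\le1$, and $|c'|\le3$ by (2.2). Hence $|D(\omega)_p|\le2B$ and $|D'(\omega)_p|\le4B\Lambda$. For a centered Cauchy variable $\tilde\omega$ of scale $\gamma$, it follows that
$$\mathbb E_{\tilde\omega}|D(\tilde\omega)|_G\le2\delta+\frac{2B}N+2B\,\mathbb P(|\tilde\omega|>N)\le2\delta+\frac{2B(1+\gamma)}N\le C\delta.\tag{4.5}$$

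Next let $f(t)=\frac{d}{dt}\sigma(e^t)^k$. The substitution $z=\sigma(e^t)$ gives
$$\hat f(\omega):=\int e^{\mathrm i\omega t}f(t)\,dt=k\int_0^1z^{k-1+\mathrm i\omega}(1-z)^{-\mathrm i\omega}dz=\frac{\Gamma(k+\mathrm i\omega)}{\Gamma(k)}\,\Gamma(1-\mathrm i\omega).$$
For $\alpha>0$, Euler's product for the Gamma function gives
$$P_\alpha(\omega):=\frac{|\Gamma(\alpha+\mathrm i\omega)|}{\Gamma(\alpha)}=\prod_{l\ge0}\Big(1+\frac{\omega^2}{(\alpha+l)^2}\Big)^{-1/2},$$
which increases with $\alpha$. Since $k\le d$ and $L\ge1$, we have $|\hat f|=P_kP_1\le P_dP_L=P_d|c|$. Keeping the first $d$ factors of $P_d$ and using Bernoulli's inequality,
$$\Big|\frac{\hat f(\omega)}{c(\omega)}\Big|\le\Big(1+\frac{\omega^2}{4d^2}\Big)^{-d/2}\le\frac1{1+\omega^2/\gamma^2}.\tag{4.6}$$

With the convention $0^{-\mathrm i\omega}=0$, Fourier inversion gives
$$\sigma(S_{ij}e^{-y})^k-\sigma(S_{ij}e^{-X_{ij}})^k=-\frac1{2\pi}\int\hat f(\omega)\,S_{ij}^{-\mathrm i\omega}\int_{X_{ij}}^ye^{\mathrm i\omega t}\,dt\,d\omega.$$
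Consequently
$$\langle F\rangle=-\frac1{2\pi mn}\int\frac{\hat f(\omega)}{c(\omega)}\sum_{i,j}a_i^{-\mathrm i\omega}M_{ij}\,b_j^{-\mathrm i\omega}\,R_G(D(\omega))_{ij}\,d\omega.$$
Multiplying rows and columns by numbers of modulus at most one does not increase the nuclear norm. The inner sum therefore has modulus at most $\|M\|_*\sqrt{mn}\,|D(\omega)|_G$. By (4.6),
$$|\langle F\rangle|\le\frac\gamma2\,\frac{\|M\|_*}{\sqrt{mn}}\ \mathbb E_{\tilde\omega}|D(\tilde\omega)|_G.$$
Now apply (4.5) and $\gamma\le C\sqrt B$. ∎

To allow for matrices that are only approximately of low rank, we use the mean Itakura–Saito divergence
$$\operatorname{IS}(U^0,U)=\frac1{mn}\sum_{i,j}\varphi\big(\log(U^0_{ij}/U_{ij})\big).$$

**Proposition 4.5 (Error bound condition).** Assume (H1). For every positive $m\times n$ matrix $U^0$,
$$\operatorname{err}_G(\hat x(\nu))\le CB\operatorname{IS}(U^0,U)+CB^{5/2}\,\tau(U^0)\,\delta.$$

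*Proof.* Define
$$h_0(\theta)=\sum_{k=1}^d\sigma(\theta)^k=\theta\big(1-\sigma(\theta)^d\big),\qquad h(\theta)=h_0(\theta)+d\,\sigma(\theta)^d.\tag{4.7}$$
The function $h$ is increasing and equals $\theta+(d-\theta)\sigma^d$. Using $\sigma=\theta(1-\sigma)$, we obtain
$$\min(\theta,d)\le h(\theta)\le\theta\big(1+d\,\sigma^{d-1}(1-\sigma)\big).\tag{4.8}$$
The quantity $d\,\sigma^{d-1}(1-\sigma)$ is a binomial probability, so it is at most one. If $\theta\le e$, then $\sigma\le3/4$ and this quantity is at most $C/N$.

Take a decomposition $U^0=\sum_lS_l\circ M_l$ as in Definition 2.2, and put
$$H_{ij}(y)=\sum_l(M_l)_{ij}\,h\big((S_l)_{ij}e^{-y}\big),\qquad F_{ij}(y)=H_{ij}(y)+y.$$
The coefficients of the powers of $\sigma$ in $h$ sum to $2d$. Lemma 4.4 therefore gives
$$\langle F\rangle\le2\delta+CB^{3/2}\delta\sum_l\frac{\|M_l\|_*}{\sqrt{mn}}.\tag{4.9}$$

We now bound the integrand of $\langle F\rangle$ from below. Fix an entry, omit its indices, and take $y$ in the support of its distribution. Put
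$$\alpha=\log U^0-y,\qquad\beta=\log U^0-X,\qquad\theta_l=S_le^{-y}.$$
Then $|\alpha-\beta|\le2B$, $\theta_l\le e^\alpha$ and $\sum_lM_l\theta_l=e^\alpha$. By (4.8), $h(\theta_l)\ge\theta_l\min(1,de^{-\alpha})$. As $M_l\ge0$, this gives $H(y)\ge\min(e^\alpha,d)$.

At the point $X$ we use the upper bound in (4.8). It gives $H(X)\le e^\beta+C/N$ if $\beta\le1$, and $H(X)\le2e^\beta\le e^\beta+4\varphi(\beta)$ if $\beta>1$. With
$$\rho(\alpha)=\min(e^\alpha,d)-\alpha-1,$$
we conclude that
$$F(y)-F(X)\ge\rho(\alpha)-5\varphi(\beta)-C/N.\tag{4.10}$$

If $|\alpha|\le4B$, then $d-\alpha-1\ge4B$. Together with (2.1), this shows that
$$\varphi(\alpha)\ge\rho(\alpha)\ge\frac{\alpha^2}{6B}\qquad\text{for }|\alpha|\le4B.\tag{4.11}$$
We claim that
$$(\alpha-\beta)^2\le12B\big(\rho(\alpha)+7\varphi(\beta)\big).\tag{4.12}$$
If $|\beta|\le2B$, the claim follows from (4.11) and $(\alpha-\beta)^2\le2\alpha^2+2\beta^2$. If $|\beta|>2B$, then $\rho(\alpha)\ge-|\alpha|-1\ge-3|\beta|$ and $\varphi(\beta)\ge|\beta|/2$. In that case the right side of (4.12) is at least $12B^2$, and the left side is at most $4B^2$.

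Combining (4.10) and (4.12) gives
$$(y-X)^2\le12B\big(F(y)-F(X)+12\varphi(\beta)+C/N\big).$$
Integrate, average over the entries, and apply (4.4) and (4.9). Then take the infimum over decompositions. The terms $B\delta$ and $B/N$ are absorbed because $\tau(U^0)\ge1$ and $\delta\ge1/N$. ∎

For ordinary rank there is a further difficulty: a small entry can arise from cancellation between large terms. The next lemma removes such cancellation from most entries. Its proof combines the maximal-volume principle [23] with the leave-one-out argument behind the sampling lemma of [24].

**Lemma 4.6.** Let $U$ be a positive matrix of rank at most $r$, and let $K\ge e$. There are at most $K^r$ sets $I$ of at most $r$ columns each, real coefficients $b^I_{lj}$, and an assignment $i\mapsto I(i)$ of rows to these sets, such that
$$U_{ij}=\sum_{l\in I(i)}U_{il}\,b^{I(i)}_{lj}\qquad\text{and}\qquad\max_{l\in I(i)}U_{il}\,|b^{I(i)}_{lj}|\le U_{ij}\tag{4.13}$$
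for all but a fraction $e/K$ of the entries.

*Proof.* For a linearly independent set $I$ of columns, let $b^I_{lj}$ be the coordinates of column $j$ with respect to $I$. Set them to zero if column $j$ is outside the span of $I$.

Fix a row $i$. Give $I$ the weight $\operatorname{vol}(I)/\prod_{l\in I}U_{il}$, where $\operatorname{vol}(I)$ is the volume spanned by its columns. Order the independent sets by cardinality, then by weight, and then by a fixed tie-breaking rule. For a list $J$ of columns, let $I_i(J)$ be its greatest independent subset.

If $j\in J$, then column $j$ lies in the span of $I=I_i(J)$. When $b^I_{lj}\ne0$, replacing $l$ by $j$ gives an independent set and multiplies the weight by $U_{il}|b^I_{lj}|/U_{ij}$. This factor is at most one by maximality. So (4.13) holds at $(i,j)$ for the set $I$.

Let $q=\lfloor rK/e\rfloor\ge r$, and draw columns $j_1,\dots,j_{q+1}$ independently and uniformly. Deleting one draw changes $I_i$ only if that draw is the sole occurrence of an element of $I_i$. At most $r$ draws have this property. By exchangeability,
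$$\mathbb P\big(I_i(j_1,\dots,j_q)\ne I_i(j_1,\dots,j_{q+1})\big)\le\frac r{q+1}\le\frac eK.$$
Thus, with $I(i)=I_i(j_1,\dots,j_q)$, the expected fraction of entries violating (4.13) is at most $e/K$. Fix a sample $j_1,\dots,j_q$ for which the fraction is no larger. It has at most $(eq/r)^r\le K^r$ subsets of size at most $r$. ∎

**Proposition 4.7 (Error bound for ordinary rank).** Assume (H1). If $\operatorname{rank}U\le r$, then
$$\operatorname{err}_G(\hat x(\nu))\le Cr^2B^{5/2}\delta^{2/(r+2)}.$$

*Proof.* Put $K=\delta^{-2/(r+2)}$. If $K<e$, the assertion follows from (4.4). Otherwise apply Lemma 4.6, and call an entry *good* if it satisfies (4.13). Let $A=3(r+1)d$, and define
$$\theta_l=U_{il}|b^{I(i)}_{lj}|e^{-y},\qquad\varepsilon_l=\operatorname{sign}b^{I(i)}_{lj},$$
$$H_{ij}(y)=\sum_{l\in I(i)}\big(\varepsilon_lh_0(\theta_l)+A\,\sigma(\theta_l)^d\big),\qquad F_{ij}(y)=H_{ij}(y)+y.$$

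Let $m_I$ be the number of rows assigned to $I$. The terms belonging to a pair $(I,l)$ have the form in Lemma 4.4(b), with coefficients summing to $d+A$. The matrices $M$ involved have rank at most one, have entries in $\{0,\pm1\}$, and are supported on these $m_I$ rows. Hence $\|M\|_*\le\sqrt{m_In}$. Since $\sum_I\sqrt{m_I/m}\le K^{r/2}$ and $\delta K^{r/2}=1/K$,
$$\langle F\rangle\le Cr^2B^{3/2}/K.\tag{4.14}$$

Consider a good entry and put $\alpha=X_{ij}-y$, so that $|\alpha|\le2B$ and $\sum_l\varepsilon_l\theta_l=e^\alpha$. There are two cases.

- If all $\theta_l\le d$, then $|h_0(\theta_l)-\theta_l|\le A\sigma(\theta_l)^d$ by (4.7), and so $H_{ij}(y)\ge e^\alpha$.
- If some $\theta_l>d$, then $\sigma(\theta_l)^d\ge1/3$. Since $0\le h_0\le d$, we get $H_{ij}(y)\ge A/3-rd=d$.

At $y=X_{ij}$, all $\theta_l\le1$, and therefore $H_{ij}(X_{ij})\le1+r(1+A)2^{-d}\le1+Cr^2/N$. By (4.11),
$$\frac{\alpha^2}{6B}\le\rho(\alpha)\le F_{ij}(y)-F_{ij}(X_{ij})+\frac{Cr^2}N.$$

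At any other entry, $F_{ij}(y)-F_{ij}(X_{ij})\ge-r(d+A)-2B$. Hence
$$\frac{\alpha^2}{6B}\le F_{ij}(y)-F_{ij}(X_{ij})+Cr^2B.$$
These entries form a fraction at most $e/K$. By (4.4) and (4.14),
$$\operatorname{err}_G(\hat x(\nu))\le Cr^2B\big(B^{3/2}/K+1/N+B/K\big).$$
Finally, $1/N\le\delta\le1/K$. ∎

### 4.4. Convergence and recovery results

We now combine the three conditions.

**Theorem 4.8.** Let $u$ be any positive image with $N$ pixels, observed under independent Gamma noise with known $L\ge1$. There is an event of probability at least $1-CN^{-3}$ on which the following assertions hold for every matching rule. In them, $U=R_G(u)$, $r=\operatorname{rank}U$, and the infima are over positive matrices of the same size as $U$.

(a) Algorithm 1 stops after at most $N$ updates.

(b) For every group $G$ in the final family $\mathcal G$, the output satisfies
$$\operatorname{err}_G(\hat x)\le C\inf_{U^0}\Big\{\operatorname{IS}(U^0,U)\log N+\frac{\tau(U^0)\log^{9/2}N}{\sqrt m}\Big\}$$
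and
$$\operatorname{err}_G(\hat x)\le Cr^2m^{-1/(r+2)}\log^4N.$$

(c) If the final family contains the groups returned by residual matching, then for every group $G\in\mathcal A$,
$$\operatorname{err}_G(\hat x)\le C\inf_{U^0}\Big\{\operatorname{IS}(U^0,U)\log N+\frac{\tau(U^0)\log^4N}{m^{1/4}}\Big\}$$
and
$$\operatorname{err}_G(\hat x)\le Cr^2m^{-1/(2r+4)}\log^4N.$$

In (b) and (c), $\tau$ may be replaced by $\operatorname{rank}_+$.

*Proof.* Take the event (H1), whose probability is bounded in Proposition 4.2. Assertion (a) is Proposition 4.3. Let $\nu$ be the last iterate, so that $\Phi_{\mathcal G}(\nu)\le2\lambda$.

For $G\in\mathcal G$, the quantity (4.3) satisfies $\delta\le CB^2/\sqrt m$. Propositions 4.5 and 4.7 give (b). In the second bound the power of $B$ is $5/2+4/(r+2)\le4$.

In case (c), Lemma 3.1, (2.5) and Jensen's inequality give
$$\Phi_{\mathcal A}(\nu)\le\sum_\omega\mu_\omega\Big(2B\max_{G\in\mathcal G}|\zeta_\omega(\nu)|_G\Big)^{1/2}\le2\sqrt{B\lambda}.$$
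Moreover, $\Phi_{\mathcal A}(\nu^*)\le\min(2B,\lambda/2)\le\sqrt{B\lambda}$. Thus $\delta\le CB^{3/2}m^{-1/4}$ for every group, and the same two propositions give (c). The last statement follows from Lemma 2.3. ∎

Assertion (c) yields a guarantee whose hypothesis concerns only the clean image.

**Corollary 4.9.** In the setting of Theorem 4.8, suppose that there are groups $G_1,\dots,G_J$, unknown to the algorithm, with $\operatorname{rank}_+R_{G_j}(u)\le r$. Let $W_p$ be the number of occurrences of pixel $p$ in their patch matrices. With probability at least $1-CN^{-3}$, Algorithm 1 with residual matching stops in time polynomial in $N$ and $\Lambda$, and
$$\frac{\sum_pW_p\,(\log\hat u_p-\log u_p)^2}{\sum_pW_p}\le\frac{Cr\log^4N}{m^{1/4}}.$$
If the patches of these groups tile the image, the left side is the mean squared error over the whole image.

*Proof.* The left side is a weighted average of the numbers $\operatorname{err}_{G_j}(\hat x)$. Apply Theorem 4.8(a), (c) and Remark 3.2. ∎

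## 5. Optimality of the Error Bound

We show that the dependence on $\tau$ and $m$ in Theorem 4.8(b) cannot be improved by any estimator. The rate has the same form as the known rates over nuclear norm balls under additive noise [25].

We use the van Trees inequality [26] in the following form. Suppose that a scalar parameter has a smooth prior density on an interval, vanishing at the endpoints, with Fisher information $J_0$. If the data follow a regular model with Fisher information at most $J$, then every estimator has Bayes mean squared error at least $1/(J+J_0)$.

**Theorem 5.1.** Let $G$ be a given group of pairwise disjoint patches, and let $r\ge2$. Then
$$\frac1{CL}\min\Big(1,\frac r{\sqrt m}\Big)\le\inf_{\hat x}\ \sup_{u:\ \tau(R_G(u))\le r}\mathbb E\operatorname{err}_G(\hat x)\le C\min\Big(1,\frac r{\sqrt m}\Big)\log^{9/2}N.$$
Algorithm 1 with $\mathcal G=\{G\}$, halted after at most $N$ updates, attains the upper bound for all $r$ simultaneously.

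*Proof.* On the event (H1), the upper bound follows from Theorem 4.8(b) and (4.4). In all cases $|\hat x_p-x_p|\le B+|\log\eta_p|$. By (2.2) and the Cauchy–Schwarz inequality, the complement of (H1) contributes at most $CB^2N^{-3/2}$ to the risk.

For the lower bound, put
$$q=\min\big(m,\lfloor(r-1)\sqrt m\rfloor\big),\qquad b=\sqrt{q/(4m)}\le1/2.$$
Divide the rows into $q$ blocks of size at most $2m/q$. Let the log-intensity be constant on each block of each column. Draw these constants independently with density $(2/b)\sin^2(\pi t/b)$ on $[0,b]$, and set $u_p=1$ outside the group.

Then $R_G(u)=\mathbf 1\mathbf 1^\top+E$, where $\operatorname{rank}E\le q$ and $0\le E\le2b$. Taking $S=\mathbf 1\mathbf 1^\top$ in Definition 2.2 gives
$$\tau(R_G(u))\le1+2b\sqrt q=1+q/\sqrt m\le r.$$

One pixel has score $L(\eta-1)$ for its log-intensity, and hence Fisher information $L$. The prior has information $4\pi^2/b^2=16\pi^2m/q$. Observations outside a block are independent of that block's parameter and observations. By the van Trees inequality, the Bayes risk at each entry is at least
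$$\frac{q}{m\,(2L+16\pi^2)}.$$
Since $q/m\ge\min\{1,r/(4\sqrt m)\}$, the lower bound follows. ∎

As an illustration, arrange the matrix of Proposition 2.1 as a group $G$ of disjoint patches tiling an image with $N=m^2$ pixels. Every estimate of its logarithm with rank at most $m/2$ has error at least $c_\kappa^2/4$. With high probability, Algorithm 1 with $\mathcal G=\{G\}$ has error $O(m^{-1/6}\log^{9/2}m)$, uniformly in $\kappa$.

## 6. Conclusions

Under independent Gamma noise, patch matrices of small nonnegative rank can be restored in relative error by a convex method, with no bound on their dynamic range and no knowledge of their rank. With high probability the algorithm terminates under arbitrary rematching of overlapping patches. With residual matching it is also accurate on low-rank groups that it has not identified.

The results have the following limits.

- The bounds are informative only when the patch size exceeds a power of $\log N$. We have not optimized constants or tested the method numerically.
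- The termination theorem concerns Algorithm 1. It does not decide whether the practical version of PARM converges.
- Optimality is proved for given groups and the classes defined by $\tau$. We do not claim it for the smaller classes of given nonnegative rank, or for the exponent $1/4$ on unknown groups.
- For ordinary rank $r$ our exponent decays like $1/r$. We do not know whether a polynomial-time method can achieve error $\operatorname{poly}(r,\log N)\,m^{-c}$, with an absolute $c>0$, on all positive matrices of rank $r$.
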